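# Sharp Bounds on the Spillover Bias of Difference-in-Differences When Treatment Is Chosen in a Network Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much spillovers can bias difference-in-differences (DID) estimands of the direct effect on the treated when units influence each other's uptake. Treatment is the least equilibrium of a linear-in-means threshold game with bounded intercepts and independent standard normal shocks. Every unit has at least $d$ neighbors, the row-normalized adjacency matrix has bounded column sums, and parallel trends hold given the full treatment vector. Over such networks and all bounded spillovers, the worst-case bias of conventional DID is of exact order $d^{-1/2}$, $d^{-1/6}$ or $1$ as the peer coefficient is below, at or above $\sqrt{2\pi}$. For spillovers that are Lipschitz with weight at most $1/d$ on each unit, the orders are $d^{-1}$, $d^{-1/3}$ and $1$. Conditioning on the number of treated neighbors, as in the network DID design of Xiao and Sun (2025), removes this transition. The bias is then $O(d^{-1/2})$ for every fixed positive peer coefficient and all bounded spillovers, even if the exposure mapping is misspecified. No mapping based on the treatments of immediate neighbors improves this order.

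## 1 Introduction

Difference-in-differences (DID) attributes a gap between the outcome trends of treated and untreated units to the treatment. On a network, part of that gap may come from the neighbors. If units tend to adopt together, the treated are more exposed to spillovers than the controls. Xiao and Sun (2025) address this with a network DID design that compares units with the same value of an exposure mapping, such as the number of treated neighbors. Their Proposition 1 expresses the bias of the conventional comparison through the dependence between a unit's treatment and its exposure. They name peer influence as a source of that dependence, and in their main simulation treatment solves a threshold game on the network.

Two quantitative questions remain. First, the bias formula is an identity. It does not say how large the bias can be, and hence how much the network design can gain. Second, Xiao and Sun present their model as one that does not need a correctly specified exposure mapping. Under peer influence, however, a unit's treatment is informative about treatments that the mapping omits, and it is unclear how much bias this leaves.

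In this paper we study both questions for the least equilibrium of the threshold game with independent normal shocks. The answers depend on the minimum degree $d$ and on $\theta=\beta/\sqrt{2\pi}$, where $\beta$ is the peer coefficient. Table 1 summarizes them. "Bounded" spillovers are otherwise unrestricted, and "diffuse" spillovers give no single unit a weight above $1/d$.

**Table 1: Order of the worst-case bias for fixed $\theta>0$ as $d\to\infty$**

| Estimand | Spillovers | $\theta<1$ | $\theta=1$ | $\theta>1$ |
|---|---|---|---|---|
| Naive DID | bounded | $d^{-1/2}$ | $d^{-1/6}$ | $1$ |
| Naive DID | diffuse | $d^{-1}$ | $d^{-1/3}$ | $1$ |
| Network DID, count exposure | bounded | $d^{-1/2}$ | $d^{-1/2}$ | $d^{-1/2}$ |
| Network DID, count exposure | diffuse | $d^{-1}$ | $O(d^{-2/3})$ | $O(d^{-1/2})$ |

*Notes:* The worst case is over the networks, intercepts and outcomes allowed by Assumptions 1–3, with intercept bound $\bar a\ge\beta+1$. The two entries marked $O(\cdot)$ are upper bounds only. All others have matching lower bounds.

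Our main contribution is that the upper bounds hold on every network with minimum degree $d$ and bounded influence of single units. The network may have any size and any amount of clustering, and the spillovers need not be local. The proof compares the equilibria in which one unit is forced to adopt or to abstain. For the other units, this change is a small translation of their shocks. An information inequality then bounds the response of a treated share by its standard deviation, which closes a cubic inequality for that standard deviation. Explicit networks show that the resulting orders are attained, apart from the two marked entries.

The closest work on the bias itself is Forastiere, Airoldi and Mealli (2021), whose identity under unconfoundedness parallels that of Xiao and Sun. Sävje, Aronow and Hudgens (2021) show that standard estimators can target direct effects under unknown interference in experiments, and Owusu and Avila Márquez (2026) study the role of independent assignments in observational designs, including DID. Sävje (2024) and Leung (2024) interpret contrasts based on misspecified exposure mappings, and Schröder et al. (2026) develop partial identification for them. Leung and Loupos (2024) allow selection through a network game. Cattaneo, He and Yu (2025) derive limit distributions for direct-effect estimators when treatments follow a mean-field Ising model. To our knowledge, these papers do not give the order of the bias uniformly over networks in an equilibrium model of uptake.

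The game goes back to Granovetter (1978), and the critical value $\theta=1$ is familiar from mean-field models (Brock and Durlauf, 2001; Sethna et al., 1993). The exponent $1/6$ is known from the random-field Curie–Weiss model on a complete graph (Amaro de Matos and Perez, 1991). Fixing one unit's action is the cavity method of statistical physics (Mézard, Parisi and Virasoro, 1987). We add that no network in our class has larger fluctuations than a complete graph, up to a constant, and we derive the consequences for DID.

Section 2 sets out the model and the estimands. Section 3 treats naive DID, and Section 4 treats network DID. Section 5 concludes, and the Appendix contains the proofs.

## 2 Problem Setup

There are $n$ units with covariates $\boldsymbol X$, linked by an undirected network $\boldsymbol A$ without self-links. All probabilities are conditional on $(\boldsymbol X,\boldsymbol A)$. Nobody is treated in period 1, and $D\in\{0,1\}^n$ is the treatment vector in period 2. Define
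$$
W_{ij}=\frac{A_{ij}}{\sum_kA_{ik}},\qquad Q_i=\sum_jW_{ij}D_j ,
$$
so that $Q_i$ is the treated share of the neighbors of $i$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

### 2.1 Treatment uptake and outcomes

**Assumption 1 (Network).** Every unit has at least $d$ neighbors, and $\sum_jW_{ji}\le\Lambda$ for every $i$.

The second condition limits the total influence of a single unit. It holds whenever the degrees of any two linked units differ by a factor of at most $\Lambda$.

**Assumption 2 (Treatment Uptake).** $D$ is the least solution of
$$
D_i=\mathbf 1\{a_i+\beta Q_i+\nu_i>0\},\qquad i=1,\dots,n, \tag{1}
$$
where $\beta>0$, the $\nu_i$ are i.i.d. $N(0,1)$, and $a_i=a_i(\boldsymbol X,\boldsymbol A)\in[-\bar a,\bar a]$.

The least solution is reached by iterating best responses from the period-1 state in which nobody is treated. The intercepts may depend on the covariates and the network in any way. The parameter
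$$
\theta=\beta\varphi(0)=\beta/\sqrt{2\pi}
$$
is the largest slope of the adoption probability $\Phi(a_i+\beta q)$ in the share $q$. The main simulation of Xiao and Sun uses (1) with $\beta=1.5$, so $\theta\approx0.60$. It also adds the neighbors' average shock to the index, which we do not cover.

**Assumption 3 (No Anticipation and Parallel Trends).** $Y_{i1}$ is unaffected by treatment, and $Y_{i2}=Y_{i2}(D_i,D_{-i})$. Outcomes are integrable, and there are constants $\alpha_i$ and functions $h_i:\{0,1\}^{n-1}\to[0,1]$ such that
$$
\mathbb E[Y_{i2}(0,z)-Y_{i1}\mid D]=\alpha_i+h_i(z)\quad\text{for all }z .
$$

The untreated trend may depend on everybody else's treatment through the spillover function $h_i$. Selection on time-invariant unobservables is allowed. The range $[0,1]$ is a normalization, since all biases below are linear in $h_i$.

We call the spillovers **diffuse** if, for each $i$, there are weights $w_j\in[0,1/d]$ with $\sum_jw_j\le1$ and
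$$
|h_i(z)-h_i(z')|\le\sum_{j\ne i}w_j|z_j-z_j'|\quad\text{for all }z,z'. \tag{2}
$$
Up to scale, this covers Lipschitz functions of $Q_i$. It also covers linear-in-means outcome models with an endogenous coefficient below one in absolute value, because every power of $W$ has entries at most $1/d$ and unit row sums.

### 2.2 Causal estimands of interest

The target is the direct average treatment effect on the treated,
$$
\tau^{DATT}=\frac1n\sum_i\mathbb E[Y_{i2}(1,D_{-i})-Y_{i2}(0,D_{-i})\mid D_i=1].
$$
Let $\Delta Y_i=Y_{i2}-Y_{i1}$. The naive DID estimand is
$$
\tau^{obs}=\frac1n\sum_i\big\{\mathbb E[\Delta Y_i\mid D_i=1]-\mathbb E[\Delta Y_i\mid D_i=0]\big\}.
$$
For an exposure mapping $G_i$, a function of $D_{-i}$, the network DID estimand is
$$
\tau^{G}=\frac1n\sum_i\sum_g\mathbb P(G_i=g\mid D_i=1)\big\{\mathbb E[\Delta Y_i\mid D_i=1,G_i=g]-\mathbb E[\Delta Y_i\mid D_i=0,G_i=g]\big\}.
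$$
Every treatment vector has positive probability, so these quantities are well defined. Both estimands adjust fully for $(\boldsymbol X,\boldsymbol A)$. Their biases therefore isolate treatment interference from network confounding and from estimation error.

Write $h_i=h_i(D_{-i})$, $p_i=\mathbb P(D_i=1)$ and $m_i(g)=\mathbb E[h_i\mid D_i=0,G_i=g]$. Assumption 3 gives
$$
\tau^{obs}-\tau^{DATT}=\frac1n\sum_i\frac{\operatorname{Cov}(D_i,h_i)}{p_i(1-p_i)}, \tag{3}
$$
$$
\tau^{G}-\tau^{DATT}=\frac1n\sum_i\mathbb E[h_i-m_i(G_i)\mid D_i=1]
=\frac1n\sum_i\frac1{p_i}\,\mathbb E\!\left[\frac{\operatorname{Cov}(D_i,h_i\mid G_i)}{\mathbb P(D_i=0\mid G_i)}\right]. \tag{4}
$$
If $h_i$ is a function of $G_i$, then (4) vanishes. This is the identification argument of Xiao and Sun. In any equilibrium of (1), $\Phi(-\bar a)\le p_i\le\Phi(\bar a+\beta)$.

## 3 The Bias of Naive DID

### 3.1 Matching upper and lower bounds

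Define
$$
\sigma=\sigma(\theta,d)=
\begin{cases}
\min\{d^{-1/2}/(1-\theta),\ d^{-1/6}\},&\theta<1,\\[2pt]
\max\{d^{-1/6},\ \sqrt{\theta-1}\},&\theta\ge1 .
\end{cases}
$$
Note that $\sigma\ge d^{-1/2}$.

**Theorem 1.** *Fix $0<\underline\beta\le\bar\beta$, $\Lambda\ge1$ and $\bar a\ge\bar\beta+1$. There are positive constants $c$, $C$ and $d_0$, depending only on these numbers, such that the following holds for every $\beta\in[\underline\beta,\bar\beta]$.*

*(a) Under Assumptions 1–3, $|\tau^{obs}-\tau^{DATT}|\le C\sigma$. If the spillovers are diffuse, $|\tau^{obs}-\tau^{DATT}|\le C\sigma^2$.*

*(b) Let $d\ge d_0$, and let the network be a disjoint union of cliques of size $d+1$. There is a common intercept $a\in[-\bar a,\bar a]$ for which, under Assumptions 2 and 3,*
$$
\tau^{obs}-\tau^{DATT}\ge c\sigma\ \ \text{if }h_i=\mathbf 1\{Q_i\ge1/2\},\qquad
\tau^{obs}-\tau^{DATT}\ge c\sigma^2\ \ \text{if }h_i=Q_i .
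$$

The constants are uniform in $\beta$, so the theorem also describes the passage between the three regimes. The critical orders apply throughout the window $|\theta-1|\le d^{-1/3}$. Above that window, the worst-case bias stops decreasing with the degree.

In part (b), the number of treated neighbors is a correctly specified exposure mapping, so network DID has no bias. Thus $\sigma$ and $\sigma^2$ measure the largest possible gain from that design. Taking $Y_{i1}=0$ and $Y_{i2}=h_i$ makes the direct effect zero. The ordinary sample DID then converges to $\tau^{obs}$ as the number of cliques grows, and reports a spurious effect of the stated size.

**Remark.** The application of Xiao and Sun uses the exposure $G_i=\mathbf 1\{Q_i>0\}$. Since $D_j\ge\mathbf 1\{a_j+\nu_j>0\}$, we have $\mathbb P(G_i=0)\le\Phi(\bar a)^d$. By (3) and (4),
$$
\tau^{obs}-\tau^G=\frac1n\sum_i\big\{\mathbb E[m_i(G_i)\mid D_i=1]-\mathbb E[m_i(G_i)\mid D_i=0]\big\}=O(\Phi(\bar a)^d).
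$$
For large $d$, this mapping therefore has the same worst-case orders as no adjustment at all.

### 3.2 Other equilibria and networks with hubs

Below the critical value, the bound for diffuse spillovers needs neither the least equilibrium nor the condition on column sums.

**Proposition 1.** *Let $\theta<1$, and suppose that every unit has at least $d$ neighbors. Let $D$ be any random solution of (1), with shocks and intercepts as in Assumption 2. If Assumption 3 holds with diffuse spillovers, then*
$$
|\tau^{obs}-\tau^{DATT}|\le\frac{3}{d(1-\theta)^2}\cdot\frac1n\sum_i\frac1{p_i(1-p_i)} .
$$

The equilibrium may be selected using all the shocks and any outside randomization. For fixed $\theta<1$ and $\bar a$, the bias is thus $o(n^{-1/2})$ whenever $d/\sqrt n\to\infty$. Theorem 1(b) shows that this degree requirement cannot be weakened.

## 4 The Bias of Network DID

We now allow $h_i$ to depend on treatments that the exposure mapping ignores.

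**Theorem 2.**

*(a) In the setting of Theorem 1(a), let each $G_i$ be a function of $D_{-i}$ that determines $Q_i$, such as the number of treated neighbors. Then*
$$
|\tau^G-\tau^{DATT}|\le Cd^{-1/2}.
$$
*If the spillovers are diffuse, $|\tau^G-\tau^{DATT}|\le C\sigma d^{-1/2}$.*

*(b) Fix $\beta>0$. There are $c,d_0>0$, depending only on $\beta$, with the following property. Let $d\ge d_0$, let the network be a disjoint union of complete bipartite graphs with $d$ units on each side, and let Assumption 2 hold with $a_i=0$. For every choice of mappings $G_i$ that depend only on the treatments of immediate neighbors, there are spillover functions depending only on treatments within distance two such that, under Assumption 3,*
$$
\tau^G-\tau^{DATT}\ge cd^{-1/2}.
$$

*(c) In the setting of (b), if $G_i$ is the number of treated neighbors, there are linear diffuse spillovers with $\tau^G-\tau^{DATT}\ge c/d$.*

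Part (a) gives a precise sense in which network DID tolerates misspecification. The true spillovers may reach across the entire network, and uptake may be subject to large cascades. The mapping works because $Q_i$ is the statistic that drives selection, whether or not it drives outcomes.

Part (b) gives the limit of this robustness. It applies to both example mappings of Xiao and Sun, and even to the full vector of neighbors' treatments. For fixed $\theta<1$, naive DID and count-adjusted DID therefore have the same worst-case order in both spillover classes. Under bounded spillovers, the adjustment gains a factor of order $d^{1/3}$ at $\theta=1$ and $d^{1/2}$ for $\theta>1$.

## 5 Conclusion

Under Assumptions 1–3, we have determined the worst-case order of the spillover bias of naive DID, including its transition at $\theta=1$. Conditioning on the number of treated neighbors holds the bias to order $d^{-1/2}$ on both sides of the transition. Without further restrictions on bounded spillovers, no first-order exposure mapping does better.

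Several questions remain open. We have no matching lower bounds for the two marked entries of Table 1. Theorem 2(b) does not cover mappings that use second-order or more distant neighbors. Correlated shocks to uptake are outside our model. Finally, our constants are not optimized, and the results concern estimands rather than the sampling error of their estimators.

## Appendix A: Proofs of Results

We use three standard facts. Let $F_d$ be the empirical distribution function of $d$ independent standard normal variables, and let $\mathbb G=\sqrt d(F_d-\Phi)$.

- **(F1)** Bounded nondecreasing functions of independent real random variables have nonnegative covariance (Esary, Proschan and Walkup, 1967).
- **(F2)** $\mathbb P(\|\mathbb G\|_\infty>t)\le2e^{-2t^2}$ for all $t>0$ (Massart, 1990).
- **(F3)** If random points $t_d$ converge in probability to a constant $t$, then $\mathbb G(t_d)-\mathbb G(t)\to0$ in probability. This follows from Donsker's theorem (van der Vaart, 1998, Theorem 19.3).

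### Proof of Theorem 1:

We first prove four lemmas. In them, $D$ is the least equilibrium and the intercept vector $a$ may be any element of $[-\infty,\infty]^n$. Since $D$ is the limit of best responses from zero, it is nondecreasing in $a+\nu$.

For a unit $i$, let $D^{i,0}$ and $D^{i,1}$ be the least equilibria with $a_i$ replaced by $-\infty$ and $+\infty$. They depend only on $\nu_{-i}$. When $i$ is understood, write $f^b=f(D^{i,b})$ for a function $f$ of the treatment vector, and set
$$
\pi_i=\Phi(a_i+\beta Q_i^0).
$$

**Lemma 1.** *We have $D=D^{i,D_i}$ and $\mathbb P(D_i=1\mid\nu_{-i})=\pi_i$. For every $f$,*
$$
\operatorname{Cov}(D_i,f(D))=\operatorname{Cov}(\pi_i,f^0)+(1-p_i)\,\mathbb E[\pi_i(f^1-f^0)]. \tag{A.1}
$$

*Proof.* By monotonicity, $D^{i,0}\le D\le D^{i,1}$. If $a_i+\beta Q_i^0+\nu_i\le0$, then $D^{i,0}$ solves (1), so $D=D^{i,0}$. Otherwise $D_i=1$, because $Q_i\ge Q_i^0$. In that case $D$ also solves the game with $a_i=+\infty$, so $D=D^{i,1}$.

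Hence $D_i=\mathbf 1\{a_i+\beta Q_i^0+\nu_i>0\}$, which gives the conditional probability. For (A.1), write $f(D)=f^0+D_i(f^1-f^0)$ and condition on $\nu_{-i}$. ∎

**Lemma 2.** *Suppose Assumption 1 holds, and let $\kappa=(e^{\beta^2\Lambda}-1)^{1/2}$. For every function $f$ of $D_{-i}$,*
$$
|\mathbb Ef^1-\mathbb Ef^0|\le\kappa d^{-1/2}\operatorname{sd}(f^0). \tag{A.2}
$$
*If also $|f|\le1$, then*
$$
|\mathbb E[\pi_i(f^1-f^0)]|\le\kappa d^{-1/2}\big\{(\mathbb E[(f^0)^2])^{1/2}+\operatorname{sd}(\pi_i)\big\}. \tag{A.3}
$$

*Proof.* Forcing $i$ to adopt adds $t_j=\beta W_{ji}$ to the index of each $j\ne i$. Therefore $f^1(\nu_{-i})=f^0(\nu_{-i}+t)$, where
$$
\|t\|^2=\beta^2\sum_jW_{ji}^2\le\beta^2\Lambda/d .
$$
The likelihood ratio $R=\exp(t'\nu_{-i}-\|t\|^2/2)$ has mean one. By convexity, its variance $e^{\|t\|^2}-1$ is at most $\kappa^2/d$. Since $\mathbb Ef^1-\mathbb Ef^0=\operatorname{Cov}(f^0,R)$, Cauchy–Schwarz gives (A.2). This is the argument of Chapman and Robbins (1951).

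For (A.3), let $\pi_i^+=\Phi(a_i+\beta Q_i^1)\ge\pi_i$. Then
$$
\mathbb E[\pi_i(f^1-f^0)]=\mathbb E[\pi_i^+f^1-\pi_if^0]-\mathbb E[(\pi_i^+-\pi_i)f^1].
$$
Bound the first term by applying (A.2) to the function $\Phi(a_i+\beta Q_i)f$. The second term is at most $\mathbb E[\pi_i^+-\pi_i]$ in absolute value. Bound this by applying (A.2) to $\Phi(a_i+\beta Q_i)$. ∎

Let $\mathcal W=\{w\in[0,1/d]^n:\sum_jw_j\le1\}$. When all degrees are at least $d$, this set contains every row of $W$. For the given network and $\beta$, define
$$
v=\sup_{a,\,w\in\mathcal W}\operatorname{sd}(w'D),\qquad
\chi=\sup_{a,\,w\in\mathcal W,\,i}\mathbb E[w'(D^{i,1}-D^{i,0})].
$$
The suprema include infinite intercepts, so $v$ also bounds standard deviations in the games where a unit's action is fixed. Clearly $v\le1/2$.

**Lemma 3.** *Suppose all degrees are at least $d$ and $\beta\in[\underline\beta,\bar\beta]$. There is $c_1\in(0,1]$, depending only on $\underline\beta$ and $\bar\beta$, such that for all $a$, $i$ and $w\in\mathcal W$,*
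$$
\operatorname{sd}(\pi_i)\le\theta v(1-c_1v^2),\qquad
\operatorname{Cov}(D_i,w'D)\le\theta v^2(1-c_1v^2)+\chi, \tag{A.4}
$$
$$
v^2\le\theta v^2(1-c_1v^2)+\chi. \tag{A.5}
$$
*Under Assumption 1, $v\le C\sigma$ and $\chi\le C\sigma^2$.*

*Proof.* On $|t|\le\bar\beta/2$, we have $\varphi(t)\le\varphi(0)(1-c't^2)$ for some $c'>0$. Among intervals of a given length, the centered one has the largest normal probability. Hence there is $c_1\in(0,1]$ such that, for $q,q'\in[0,1]$ and $\delta=|q-q'|$,
$$
|\Phi(a_i+\beta q)-\Phi(a_i+\beta q')|\le\int_{-\beta\delta/2}^{\beta\delta/2}\varphi(t)\,dt\le\theta\delta(1-c_1\delta^2).
$$
Apply this to two independent copies of $Q_i^0$, and let $u=\operatorname{sd}(Q_i^0)\le v$. Then $\mathbb E\delta^2=2u^2$ and $\mathbb E\delta^4\ge4u^4$, so
$$
\operatorname{Var}(\pi_i)\le\tfrac12\theta^2\,\mathbb E[\delta^2(1-c_1\delta^2)]\le\theta^2u^2(1-2c_1u^2)\le\theta^2u^2(1-c_1u^2)^2 .
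$$
The function $u(1-c_1u^2)$ increases on $[0,1/2]$, which gives the first bound in (A.4). The second follows from (A.1) with $f=w'D$, using Cauchy–Schwarz and $f^1\ge f^0$. Finally,
$$
\operatorname{Var}(w'D)=\sum_iw_i\operatorname{Cov}(D_i,w'D),
$$
and taking the supremum gives (A.5).

Under Assumption 1, apply (A.2) to $\sum_{j\ne i}w_jD_j$ and use $w_i\le1/d$ to obtain
$$
\chi\le d^{-1}+\kappa d^{-1/2}v. \tag{A.6}
$$
If $v\le d^{-1/2}$, then $v\le\sigma$. Otherwise, substitute (A.6) into (A.5) and divide by $v$:
$$
(1-\theta)v+c_1\theta v^3\le(\kappa+1)d^{-1/2}.
$$
For $\theta\le1$, both terms on the left are nonnegative, and bounding each separately gives $v\le C\sigma$. For $\theta>1$, either $c_1\theta v^2\le2(\theta-1)$ or $c_1\theta v^3\le2(\kappa+1)d^{-1/2}$, and again $v\le C\sigma$. The bound on $\chi$ follows from (A.6) and $d^{-1/2}\le\sigma$. ∎

**Lemma 4.** *If $h_i$ satisfies (2) with weights $w\in\mathcal W$, then for all $a$,*
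$$
|\operatorname{Cov}(D_i,h_i)|\le\operatorname{Cov}(D_i,w'D),\qquad \operatorname{sd}(h_i)\le v .
$$

*Proof.* We use the comparison device of Newman (1980). The variables $D_i$, $w'D+h_i$ and $w'D-h_i$ are nondecreasing functions of $\nu$. By (F1),
$$
\operatorname{Cov}(D_i,w'D\pm h_i)\ge0,\qquad\operatorname{Cov}(w'D+h_i,w'D-h_i)\ge0 .
$$
These inequalities give the two claims. ∎

**Part (a).** For arbitrary $h_i$ with values in $[0,1]$, (A.1), (A.3) and Lemma 3 give
$$
|\operatorname{Cov}(D_i,h_i)|\le\theta v+2\kappa d^{-1/2}\le C\sigma .
$$
For diffuse spillovers, Lemmas 3 and 4 give
$$
|\operatorname{Cov}(D_i,h_i)|\le\theta v^2+\chi\le C\sigma^2 .
$$
Since $p_i(1-p_i)$ is bounded away from zero, the claims follow from (3).

**Part (b).** Fix a unit $i$, and let $K=dQ_i^0$ be the number of adopters in its clique when it abstains. Let $\xi_{(1)}<\dots<\xi_{(d)}$ be the ordered values of $-\nu_j$ over the other members, and set
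$$
T_k=\max_{l\le k}\{\xi_{(l)}-\beta(l-1)/d\}.
$$
Under a common intercept $a$,
$$
K\ge k\iff T_k<a. \tag{A.7}
$$
Indeed, if $T_k<a$, best responses bring in the first $k$ members one after another. If the inequality $\xi_{(l)}-\beta(l-1)/d<a$ first fails at some $l\le k$, then the first $l-1$ members form an equilibrium.

*Step 1: a small change in the intercept moves $K/d$ by order $\sigma$.* Let $\psi(q)=\Phi^{-1}(q)-\beta q$. There is an absolute constant $C_2$ such that, for $|t|\le1/4$,
$$
\psi'(\tfrac12+t)=\sqrt{2\pi}\,\big\{e^{\Phi^{-1}(1/2+t)^2/2}-\theta\big\}\le\sqrt{2\pi}\,(1-\theta+C_2t^2).
$$
Choose $\epsilon>0$, depending only on $\bar\beta$, such that $4C_2\epsilon^2\le1$ and $2\epsilon\sigma\le1/8$. Put
$$
k_1=\lceil d/2\rceil,\qquad k_2=k_1+\lceil\epsilon\sigma d\rceil .
$$
For $d\ge d_0$, both $k_1/d$ and $k_2/d$ lie in $[\tfrac12,\tfrac12+2\epsilon\sigma]$. The definition of $\sigma$ implies $\sigma\max\{1-\theta+\sigma^2,0\}\le2d^{-1/2}$. Therefore
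$$
\psi(l/d)-\psi(k_1/d)\le4\sqrt{2\pi}\,\epsilon\, d^{-1/2},\qquad k_1\le l\le k_2 .
$$

By (F2), there is an event $\mathcal E$ of probability above $3/4$ on which $|\Phi(\xi_{(l)})-l/d|\le2d^{-1/2}$ for all $l$. For $d\ge d_0$ and $k_1\le l\le k_2$, both $\Phi(\xi_{(l)})$ and $l/d$ then lie in $[1/4,3/4]$, where $\Phi^{-1}$ is Lipschitz. Thus, on $\mathcal E$,
$$
T_{k_2}-T_{k_1}\le\max_{k_1\le l\le k_2}\{\xi_{(l)}-\xi_{(k_1)}-\beta(l-k_1)/d\}\le C_3d^{-1/2} \tag{A.8}
$$
for a constant $C_3$.

*Step 2: the choice of intercept.* The variable $T_{k_1}$ has a continuous distribution. Let $a$ be a median, so that $\mathbb P(K<k_1)=1/2$ by (A.7). On $\mathcal E$,
$$
-1-\beta\le\xi_{(k_1)}-\beta\le T_{k_1}\le\xi_{(k_1)}\le1 ,
$$
and hence $|a|\le\bar a$.

By (A.8), $\mathbb P(T_{k_2}<a+C_3d^{-1/2})\ge1/4$. Raising all $d$ shocks by $C_3d^{-1/2}$ lowers $T_{k_2}$ by the same amount. The likelihood ratio of this translation has second moment $e^{C_3^2}$, so Cauchy–Schwarz gives
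$$
\tfrac14\le\mathbb P(T_{k_2}<a)^{1/2}\,e^{C_3^2/2}.
$$
Therefore $\mathbb P(K\ge k_2)\ge e^{-C_3^2}/16$.

*Step 3: the bias.* Let $h_i=m(Q_i)$ with $m$ nondecreasing. The last term of (A.1) is then nonnegative. With $K'$ an independent copy of $K$,
$$
\operatorname{Cov}(D_i,h_i)\ge\tfrac12\,\mathbb E\Big[\big\{\Phi(a+\beta K/d)-\Phi(a+\beta K'/d)\big\}\big\{m(K/d)-m(K'/d)\big\}\Big].
$$
The integrand is nonnegative. By Step 2, the event $\{K\ge k_2,\ K'<k_1\}$ has probability bounded away from zero. On this event the first factor is at least $\underline\beta\,\varphi(\bar a+\bar\beta)\,\epsilon\sigma$. The second factor equals $1$ for $m(q)=\mathbf 1\{q\ge1/2\}$ and is at least $\epsilon\sigma$ for $m(q)=q$. Both claims follow from (3). ∎

### Proof of Proposition 1:

Let $\underline D$ and $\overline D$ be the least and greatest equilibria. The quantities $v$ and $\chi$ refer to $\underline D$.

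For $k\ne i$, apply Lemma 1 to unit $k$ in each of the two games where the action of $i$ is fixed. The function $\Phi(a_k+\beta q)$ is $\theta$-Lipschitz in $q$, and row $k$ of $W$ belongs to $\mathcal W$. The definition of $\chi$, applied with $a_k=-\infty$, then gives
$$
\mathbb E[\underline D_k^{i,1}-\underline D_k^{i,0}]\le\theta\chi .
$$
Hence $\chi\le1/d+\theta\chi$, that is, $\chi\le1/\{d(1-\theta)\}$. By (A.5), $v^2\le\chi/(1-\theta)$. Lemmas 3 and 4 yield
$$
|\operatorname{Cov}(\underline D_i,h_i(\underline D_{-i}))|\le\theta v^2+\chi\le\chi/(1-\theta).
$$

Next let $\Gamma=\sup_{a,i}\mathbb E[\overline D_i-\underline D_i]$. Write $\overline Q_i^1$ for the treated share of the neighbors of $i$ in the greatest equilibrium with $a_i=+\infty$. The argument of Lemma 1 with the order reversed gives $\mathbb E\overline D_i=\mathbb E\Phi(a_i+\beta\overline Q_i^1)$. Also $\mathbb E\underline D_i=\mathbb E\Phi(a_i+\beta\underline Q_i^0)$ and $\overline Q_i^1\ge\underline Q_i^1\ge\underline Q_i^0$. Therefore
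$$
\mathbb E[\overline D_i-\underline D_i]\le\theta\,\mathbb E\big[(\overline Q_i^1-\underline Q_i^1)+(\underline Q_i^1-\underline Q_i^0)\big]\le\theta(\Gamma+\chi),
$$
and so $\Gamma\le\chi/(1-\theta)$.

Any equilibrium satisfies $\underline D\le D\le\overline D$. By (2), both $\mathbb E|D_i-\underline D_i|$ and $\mathbb E|h_i(D_{-i})-h_i(\underline D_{-i})|$ are at most $\Gamma$. Since $|\operatorname{Cov}(V_1,V_2)|\le\mathbb E|V_1|$ whenever $V_2\in[0,1]$, replacing $\underline D$ by $D$ changes the covariance by at most $2\Gamma$. Thus
$$
|\operatorname{Cov}(D_i,h_i)|\le\frac{3\chi}{1-\theta}\le\frac{3}{d(1-\theta)^2},
$$
and (3) completes the proof. ∎

### Proof of Theorem 2:

**Part (a).** Fix $i$ and put $f=h_i-m_i(G_i)$, so that $|f|\le1$. By Lemma 1,
$$
\mathbb P(D_i=0,\,D_{-i}=z)=\{1-\Phi(a_i+\beta Q_i(z))\}\,\mathbb P(D^{i,0}_{-i}=z).
$$
The factor in braces is a function of $G_i(z)$. It follows that $m_i(g)=\mathbb E[h_i^0\mid G_i^0=g]$. Since $\pi_i$ is a function of $G_i^0$, we obtain
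$$
\mathbb E[\pi_if^0]=0,\qquad\mathbb E[(f^0)^2]\le\operatorname{Var}(h_i^0).
$$
Using Lemma 1 again, and then (A.3),
$$
\big|\mathbb E[f\mid D_i=1]\big|=\frac{|\mathbb E[\pi_i(f^1-f^0)]|}{p_i}\le\frac{\kappa}{p_i\sqrt d}\big\{\operatorname{sd}(h_i^0)+\operatorname{sd}(\pi_i)\big\}.
$$
The term in braces is always at most one. For diffuse spillovers, it is at most $(1+\theta)v\le C\sigma$ by Lemmas 3 and 4. Both claims follow from (4).

**Parts (b) and (c).** Fix a unit $i$. Let $x$ be the treated share on its own side of its component, and let $y=Q_i$ be the treated share on the other side. All limits are as $d\to\infty$.

*Step 1: fluctuations.* The map $H(q)=\Phi(\beta q)$ is increasing and concave on $[0,1]$, with $H(0)=1/2$ and $H(1)<1$. It has a unique fixed point $x_*\in(1/2,1)$. By concavity,
$$
|H(q)-x_*|\le s_0|q-x_*|,\qquad s_0=1-\frac1{2x_*}<1 .
$$
Put $s=H'(x_*)\in(0,1)$.

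Let $\mathbb G_1$ and $\mathbb G_2$ be the independent empirical processes of the variables $-\nu_j$ on the two sides, taken left-continuous. This choice does not affect (F2) or (F3). The equilibrium conditions are
$$
x=H(y)+d^{-1/2}\mathbb G_1(\beta y),\qquad y=H(x)+d^{-1/2}\mathbb G_2(\beta x).
$$
Therefore $\tilde x=\sqrt d(x-x_*)$ and $\tilde y=\sqrt d(y-x_*)$ satisfy
$$
|\tilde x|+|\tilde y|\le\frac{\|\mathbb G_1\|_\infty+\|\mathbb G_2\|_\infty}{1-s_0}.
$$
By (F2), each of their moments is bounded uniformly in $d$. By (F3) and a Taylor expansion,
$$
\tilde x-s\tilde y=\mathbb G_1(\beta x_*)+o_p(1),\qquad\tilde y-s\tilde x=\mathbb G_2(\beta x_*)+o_p(1).
$$
Define
$$
U=\tilde x-\frac{2s}{1+s^2}\,\tilde y=\frac{\mathbb G_1(\beta x_*)-s\,\mathbb G_2(\beta x_*)}{1+s^2}+o_p(1).
$$
The central limit theorem and uniform integrability give
$$
U\xrightarrow{d}Z\sim N\Big(0,\frac{x_*(1-x_*)}{1+s^2}\Big),\qquad \mathbb EU^2\to\frac{x_*(1-x_*)}{1+s^2}. \tag{A.9}
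$$

Let $\mathcal F$ be generated by the treatments of the neighbors of $i$. Permuting the shocks on the side of $i$ permutes the treatments on that side and leaves the other side unchanged. Hence
$$
\mathbb E[D_i\mid x,\mathcal F]=x. \tag{A.10}
$$
In particular, $p_i\to x_*$.

*Step 2: proof of (b).* Let $\omega(t)=M\tanh(t/M)$, with $M$ fixed and so large that $\mathbb E\omega'(Z)>1/(1+s^2)$. The function $\omega$ is bounded by $M$, is 1-Lipschitz and has a bounded second derivative. The variable
$$
\zeta=\omega(U-D_i/\sqrt d)
$$
depends only on the other treatments in the component. Let $e=\mathbb E[D_i\mid\mathcal F]=\mathbb E[x\mid\mathcal F]$, which converges to $x_*$ in $L^1$. By (A.10),
$$
\mathbb E[(D_i-e)\zeta]=\mathbb E[(x-e)\omega(U)]-\mathbb E\big[(1-e)\,x\,\{\omega(U)-\omega(U-d^{-1/2})\}\big].
$$
Since $y$ is $\mathcal F$-measurable, the first term equals $d^{-1/2}\mathbb E\operatorname{Cov}(U,\omega(U)\mid\mathcal F)$. This is at most $d^{-1/2}\mathbb EU^2$, because $\omega$ is 1-Lipschitz. The second expectation equals $d^{-1/2}\{x_*(1-x_*)\mathbb E\omega'(Z)+o(1)\}$. By (A.9) and the choice of $M$, there is $c_4>0$ such that, for all large $d$,
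$$
\mathbb E[(D_i-e)\zeta]\le-c_4d^{-1/2}.
$$

Let $\tilde\zeta=\zeta-\mathbb E[\zeta\mid\mathcal F]$, so that $|\tilde\zeta|\le2M$ and $\mathbb E[D_i\tilde\zeta]=\mathbb E[(D_i-e)\zeta]$. Given any $\mathcal F$-measurable exposure $G_i$, set
$$
h_i=\frac12-\frac{\mathbb P(D_i=0\mid G_i)\,\tilde\zeta}{4M}.
$$
This is a function of the other treatments within distance two of $i$, and it takes values in $[0,1]$. Because $\mathbb E[\tilde\zeta\mid G_i]=0$, the $i$th summand in (4) equals
$$
-\frac{\mathbb E[D_i\tilde\zeta]}{4Mp_i}\ge\frac{c_4}{4M\sqrt d}.
$$
The same construction applies to every unit, which proves (b).

*Step 3: proof of (c).* Take $h_i=1-x+D_i/d$. This is a linear diffuse function of the other treatments on the side of $i$. Conditioning on $G_i$ is now the same as conditioning on $y$. Put $e_y=\mathbb E[x\mid y]=\mathbb P(D_i=1\mid y)$. By (A.10),
$$
\operatorname{Cov}(D_i,h_i\mid y)=\frac{e_y(1-e_y)}d-\operatorname{Var}(x\mid y).
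$$
Since $d\operatorname{Var}(x\mid y)=\operatorname{Var}(U\mid y)$, the $i$th summand in (4), multiplied by $d$, equals
$$
1-\frac1{p_i}\,\mathbb E\left[\frac{\operatorname{Var}(U\mid y)}{1-e_y}\right].
$$
The ratio inside the expectation never exceeds $d$, because $\operatorname{Var}(x\mid y)\le\mathbb E[(1-x)^2\mid y]\le1-e_y$.

Fix $\eta\in(0,1-x_*)$. By Jensen's inequality and Step 1, $\mathbb E(e_y-x_*)^4=O(d^{-2})$. The event $\{e_y>x_*+\eta\}$ therefore contributes $O(d^{-1})$ to the expectation. Its complement contributes at most $\mathbb EU^2/(1-x_*-\eta)$. Applying (A.9) and letting $\eta\downarrow0$ gives
$$
\liminf_{d\to\infty}\ d\,(\tau^G-\tau^{DATT})\ge\frac{s^2}{1+s^2}>0 .
$$
This proves (c). ∎
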